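\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{Identification and estimation of treatment effects in nonlinear factor models without excluded instruments: an order condition for short panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

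\begin{abstract}
We ask when continuous time-invariant covariates that affect the outcome in every period identify the average treatment effect on the treated in a short panel with latent heterogeneity and unrestricted serial dependence. We prove a general order condition. It compares the number of rules a model needs to impute the untreated outcome with a given bias against the metric entropy of the propensity score. Under this condition, for almost every propensity score, the model either is contradicted by the distribution of the data or yields the correct effect. The threshold cannot be improved in general. With analytic unknown functions and analytic perturbations of the propensity score, two covariates suffice for a model with index-dependent factors, and three suffice for the counterfactual distribution in a nonseparable transformation model with bounded outcomes. Under the usual rank condition on the factors, both need only as many pre-treatment periods as factors. For bounded outcomes and a bounded class of rules that contains an unbiased one, we construct a confidence set that is valid in finite samples for every propensity score. For almost every propensity score it shrinks at an explicit polynomial rate below the H\"older threshold, and at a nearly parametric rate in analytic models.
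\end{abstract}

\section{Introduction}

Panel data help in policy evaluation because the history of a unit reflects the unobserved traits that drive its selection into treatment. Factor models formalize this idea without the parallel trends restriction of difference in differences. When the history is short, it measures those traits with noise, and an instrument is needed to correct for the noise. \citet{FI} showed that the instrument need not be excluded from the outcome equation. If time-invariant covariates enter a linear factor model linearly, their nonlinear transformations can serve as instruments, whatever the serial correlation of the errors. Their argument uses linearity twice, in the loadings and in the covariates. It leaves open how much structure included covariates really need in order to identify a treatment effect.

In this paper, we answer this question with an order condition that applies to an arbitrary latent variable model of the untreated outcomes. Let $e^{J(\eps)}$ be the length of the shortest list of imputation rules such that, under each structure in the model, some rule on the list has bias at most $\eps$ given the loadings and the covariates. Suppose that there are $d$ continuous covariates. Let $I(\eps)$ be the metric entropy of the class in which the propensity score varies as a function of them. It is $\eps^{-d/s}$ for smoothness $s$ and $(\log 1/\eps)^{d+1}$ for analytic functions. We prove that if
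\[
J(\eps)=o(I(\eps)),
\]
then the average treatment effect on the treated (ATT) is identified for almost every propensity score. We also give models just above this threshold in which identification fails for almost every propensity score.

The condition contains no exclusion restriction and no restriction on serial dependence. It contains no rank or completeness condition linking the covariates to the loadings, and these may even be independent in the population. It does require the pre-treatment outcomes to be informative about the loadings, since otherwise $J$ is infinite. ``Almost every'' refers to arbitrarily small random perturbations of an arbitrary selection rule, so particular selection rules can be exceptional.

In many models the condition amounts to counting arguments: each unknown analytic function should have fewer arguments than there are covariates. Let the covariates enter each period through its own unknown index. Then two covariates suffice when the factors are unknown functions of the indices. Three suffice for the whole counterfactual distribution when a bounded outcome is an unknown function of the index and of a linear factor model, monotone in the latter. In both cases $r$ factors of full rank require only $r$ pre-treatment periods. If the propensity score has finite smoothness, the direct effects in these models can be arbitrary infinitely differentiable functions of all covariates, and one covariate is enough.

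The idea of the proof is that a biased rule which fits the control group provides a formula for the propensity score. A model with few rules provides few formulas, and almost no propensity score is among them. This argument does not use correct specification. For almost every propensity score, a misspecified model that satisfies the order condition is therefore either refutable or correct about the ATT.

For estimation we assume bounded outcomes and a bounded class of rules. We retain the rules whose control residuals are close to zero on average in each dyadic cell of the covariate space. If the class contains an unbiased rule, this gives a confidence set that is valid for every propensity score. If the class has entropy $O(\eps^{-\gamma})$ with $\gamma<d/s$, then for almost every propensity score the diameter of the set is $O_p(N^{-\kappa}\log^2N)$, where
\[
\kappa=\frac{d-s\gamma}{\max\{2s+d,\ d(2+\gamma)\}}.
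\]
This bound needs no smoothness of the outcome distribution. Under analyticity and the argument count, the rate is $N^{-1/2+\eta}$ for every $\eta>0$.

This paper is related to work on factor models with few periods. \citet{ALS}, \citet{CK}, and \citet{FI} allow general serial correlation in linear models, and \citet{IKM} use serial independence in place of covariate instruments. The nonseparable models of \citet{Frey} and \citet{Ishimaru} require conditional independence across periods or blocks of periods. \citet{Ishimaru} notes that the two strands are not nested, since one allows nonseparability and the other allows arbitrary serial correlation. We allow both, at the price of continuous covariates and a generic conclusion. Our imputation rules are approximate versions of the bridge functions of \citet{MGT} and \citet{Deaner}, who require an excluded proxy and completeness. \citet{AI} treat a nonparametric factor model with many periods. Identification by nonlinearity has been studied for parametric and semiparametric outcome equations by \citet{EJL}, \citet{Tsyawo}, \citet{GW}, and \citet{DGLP}.

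Several ideas we use are borrowed. Generic identification was studied by \citet{McManus} for parametric models, and by \citet{CCLN} and \citet{Andrews} for completeness with excluded instruments. Our notion of genericity follows \citet{HSY}. The use of coefficient counts and entropy to show that most functions of $d$ variables are not built from functions of fewer variables is due to \citet{Hilbert}, \citet{Vit}, and \citet{KT}. Drawing a causal conclusion from the absence of exact cancellations is the idea behind faithfulness, as in \citet{EHS}. To our knowledge, the order condition and the rates are new.

Section \ref{s2} describes the setting. Section \ref{s3} contains the identification results, and Section \ref{s4} treats estimation. Section \ref{s5} concludes. Proofs are in the Appendix.

\section{Settings}\label{s2}

Units $i=1,\ldots,N$ are observed in periods $t=-T_0,\ldots,T_1$, where $T_0$ and $T_1$ are fixed. Units with $D_i=1$ are treated from period $0$ onward. Let $\bm Y_i(0)$ be the path of untreated potential outcomes and $\bm Y_{i,pre}$ its pre-treatment part. The observed outcome is $Y_{it}(1)$ if $D_i=1$ and $t\ge0$, and $Y_{it}(0)$ otherwise. We also observe covariates $Z_i\in\cZ=[0,1]^d$. For a given function $\phi$, the parameter of interest is
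\[
\theta_\phi(z)=E[\phi(\bm Y_i(0))\mid D_i=1,Z_i=z].
\]
The choice $\phi(y)=y_t$ determines the ATT in period $t$. A countable convergence-determining family of functions $\phi$ determines the counterfactual distribution. We often omit the subscript $i$. We write $\|\cdot\|$ for the supremum norm, $|S|$ for the Lebesgue measure of a set, and $\cN(\eps,\cdot)$ for covering numbers in the supremum norm.

\begin{assumption}\label{a1}
The units are independent and identically distributed, $Z$ has a positive density on $\cZ$, and $E|\phi(\bm Y(0))|<\infty$. There is a latent variable $\lambda$, with values in a standard Borel space, such that
\[
P(D=1\mid \bm Y(0),\lambda,Z)=p(\lambda,Z).
\]
\end{assumption}

\noindent We call $\lambda$ the loading and $p$ the propensity score. The displayed equation is no restriction by itself, because we may take $\lambda=\bm Y(0)$. Restrictions come from a model.

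A \emph{model} is a set $\cK$ of kernels $K(dy\mid\lambda,z)$. Each kernel is a candidate for the law of $\bm Y(0)$ given $(\lambda,Z)$, and each may have its own latent space. A \emph{structure} consists of a kernel $\tilde K\in\cK$ and an arbitrary joint law of $(\tilde\lambda,D,Z)$. Under the structure, $\bm Y(0)$ has law $\tilde K(\cdot\mid\tilde\lambda,Z)$ given $(\tilde\lambda,D,Z)$. The structure \emph{fits} if it reproduces the true law of $(D,Z,\bm Y_{pre},(1-D)\bm Y(0))$. This is a fixed effects formulation: the researcher assumes nothing about selection on the loadings or about their relation to the covariates. Treated outcomes are unrestricted.

We now define ``almost every propensity score''. Let $\xi$ be the centered periodic Gaussian field with covariance $\sum_{j\in\mathbb Z^d}\sigma_j^2\cos\{2\pi j'(z-\tilde z)\}$. For constants $\sigma,s>0$, we consider two cases:
\begin{align*}
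\text{H\"older case:}&\quad \sigma_j=\sigma(1+|j|_\infty)^{-s-d/2}, & I(\eps)&=\eps^{-d/s};\\
\text{analytic case:}&\quad \sigma_j=\sigma e^{-s|j|_\infty}, & I(\eps)&=(\log 1/\eps)^{d+1}.
\end{align*}
The paths are in $C^\beta$ for every $\beta<s$ in the first case, and real analytic in the second.

\begin{assumption}\label{a2}
The law of $(\bm Y(0),\lambda,Z)$ and a bounded positive measurable function $\bar p$ are fixed arbitrarily, and
\begin{equation}\label{prop}
\log p(\lambda,z)=\log\bar p(\lambda,z)+\xi(z).
\end{equation}
\end{assumption}

\noindent A statement holds \emph{for almost every propensity score} if it holds for almost every path $\xi$ with $\sup p<1$. The path is a feature of the population, and expectations $E$ hold it fixed. We write $\Pi$ for its law.

Every neighborhood of zero has positive $\Pi$-probability. So if $\sup\bar p<1$, the definition covers arbitrarily small perturbations of $\bar p$. Because $\bar p$ is arbitrary, Theorem \ref{t1} below also covers $\log p=\zeta(\lambda,z)+\xi(z)$ for any bounded random field $\zeta$ independent of $\xi$, by conditioning on $\zeta$. Equation \eqref{prop} is not imposed on the competing structures.

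\section{Identification}\label{s3}

\subsection{Intuition for the order condition}

Take a rule $H(\bm Y_{pre},Z)$ for imputing $\phi(\bm Y(0))$, and let $\rho=\phi-H$ be its residual. In \citet{FI} the rules are $H=f'\bm Y_{pre}+c'Z$. The data show whether $E[\rho\mid D=0,Z]=0$. The identification problem is that a rule may pass this check while $E[\rho\mid D=1,Z]\ne0$. If that happens, the law of total expectation gives
\begin{equation}\label{formula}
P(D=1\mid Z=z)=\frac{E[\rho\mid Z=z]}{E[\rho\mid D=1,Z=z]}
\end{equation}
wherever the rule is biased.

Now multiply the propensity score by a function of $z$. This changes the left side of \eqref{formula}, but neither expectation on the right. More precisely, fix a regular conditional law of $(\bm Y(0),\lambda)$ given $Z$ and define
\[
A_\rho(z)=E[\rho\mid Z=z],\qquad B_\rho(z)=E[\bar p(\lambda,Z)\rho\mid Z=z].
\]
These functions do not depend on $\xi$, and
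\begin{equation}\label{key}
M_\rho(z)\equiv E[(1-D)\rho\mid Z=z]=A_\rho(z)-e^{\xi(z)}B_\rho(z).
\end{equation}
On the set where it is biased, a rule can thus pass the check for only one path $\xi$. A nonparametric model has infinite-dimensional sets of both rules and paths, so we must compare their sizes. We count both at a finite accuracy $\eps$.

\subsection{Main identification results}

A rule $H$ is an \emph{$\eps$-bridge} for a kernel $K$ if $\int(|\phi|+|H|)\,dK$ is bounded in $(\lambda,z)$ and
\[
\sup_{\lambda,z}\Big|\int\{\phi(y)-H(y_{pre},z)\}\,K(dy\mid\lambda,z)\Big|\le\eps .
\]
A $0$-bridge is called exact. Let $J(\eps,\cK)$ be the logarithm of the smallest size of a list of rules that contains an $\eps$-bridge for every $K\in\cK$. Our main identifying assumption is the following.

\begin{assumption}[Order condition]\label{a3}
The model is a countable union $\cK=\bigcup_L\cK_L$, and $J(\eps,\cK_L)=o(I(\eps))$ as $\eps\to0$ for each $L$.
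\end{assumption}

\noindent Here $J$ plays the role of the number of parameters and $I$ the role of the number of instruments. Exact bridges are not required, and the rules may become unbounded as $\eps\to0$. The countable union allows unknown smoothness constants, an unknown number of factors, and an unknown choice among countably many specifications.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, the following holds for almost every propensity score. Every structure in the model that fits yields the true value of $\theta_\phi(z)$ for almost every $z$. In particular, $\theta_\phi$ is point identified if the true kernel belongs to $\cK$.
\end{theorem}

We apply the theorem to three models. In each, $X_{it}$ denotes either the whole vector $Z_i$ or an index $b_t'Z_i$ with an unknown $b_t$, normalized by $|b_t|_1\le1$. The vectors $b_t$ may span $\R^d$, so even the index form need not exclude any direction of the covariates. Unknown functions are defined on compact cubes, and $k$ denotes their number of arguments.

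\begin{example}[Covariate-dependent factors]\label{e1}
Let
\[
E[Y_{it}(0)\mid\lambda_i,Z_i]=a_t(X_{it})+F_t(X_{it})'\lambda_i,\qquad\lambda_i\in\R^r,
\]
where $r$ and the functions $a_t,F_t$ are unknown, and $E[|Y_{it}(0)|\mid\lambda_i,Z_i]$ is bounded. The $r\times T_0$ matrix $\bm F(z)$ of pre-treatment factors has rank $r$ for every $z$. The target is $\phi(y)=y_t$. The linear factor model has linear $a_t$ and constant $F_t$. In the index form, $k=1$.
\end{example}

\begin{example}[Nonseparable transformation model]\label{e2}
Let $Y_{it}(0)\in[0,1]$ and
\[
\psi_t(X_{it},Y_{it}(0))=F_t'\lambda_i+e_{it},
\]
where $\psi_t$ is unknown and strictly increasing in its last argument. The unknown pre-treatment factors span $\R^r$, and $r$ is unknown. The error vector is independent of $(\lambda_i,Z_i)$, and its joint law is unrestricted. The target is the conditional law of $\bm Y_i(0)$ given $D_i=1$ and $Z_i$. In the index form, $k=2$.
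\end{example}

\begin{example}[General nonseparable model]\label{e3}
Let
\[
Y_{it}(0)=g_t(X_{it},\lambda_i,U_i),\qquad\lambda_i\in[0,1]^r,
\]
where $g_t$ is unknown and $U_i$ is uniform on $[0,1]^m$ and independent of $(\lambda_i,Z_i)$. All periods share the shocks $U_i$. The target $\phi$ is Lipschitz. We assume that for each kernel in the model there is a $q$ such that, for all $\eps\le1/2$, some bounded $\eps$-bridge is $\eps^{-q}$-Lipschitz in $y_{pre}\in\R^{T_0}$. This replaces the rank condition on the factors, and it holds if a bounded Lipschitz exact bridge exists. In the index form, $k=r+m+1$.
\end{example}

\begin{corollary}\label{c1}
Let Assumptions \ref{a1} and \ref{a2} hold. In Examples \ref{e1}--\ref{e3}, for almost every propensity score, every structure that fits yields the true target under any one of the following conditions:
\begin{enumerate}
\item[(a)] the analytic case holds, the unknown functions are analytic, and $k<d$;
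\item[(b)] the H\"older case holds and the unknown functions are $C^\infty$, with any $k$ and any $d\ge1$;
\item[(c)] for Examples \ref{e1} and \ref{e2}, the H\"older case holds and the unknown functions are $C^\beta$ with $\beta\ge1$ and $k/\beta<d/s$.
\end{enumerate}
\end{corollary}

\noindent Part (b) resembles a regression kink design, in that selection is less smooth than the direct effects. Parts (a) and (c) need no such gap. When $k<d$, part (c) allows selection to be smoother than the direct effects.

The next result shows that the threshold in Assumption \ref{a3} cannot be raised, and that $k<d$ cannot be weakened to $k\le d$ in Corollary \ref{c1}(a).

\begin{theorem}\label{t2}
Let $d\ge1$, $T_0=1$, $T_1=0$, and $\phi(y)=y_0$. There are a population with binary outcomes and binary $\lambda$, and a function $\bar p\le1/4$, with the following properties.
\begin{enumerate}
\item[(a)] In the H\"older case, for every $\gamma>d/s$ there is a correctly specified model with $J(\eps,\cK_L)=O(\eps^{-\gamma})$ for each $L$, in which the ATT is unidentified for almost every propensity score.
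\item[(b)] In the analytic case, there is such a model with $J(\eps,\cK_L)=O(I(\eps))$. It is a submodel of Example \ref{e1} with one unknown analytic function of $d$ arguments.
\end{enumerate}
\end{theorem}

In Example \ref{e1}, an infinite-dimensional perturbation is not needed.

\begin{theorem}\label{t3}
Consider Example \ref{e1} in the index form with $d\ge2$. Choose an integer $n$ with
\[
\binom{n+d}{d}>(T_0+1)\{(T_0+1)(n+1)+d\}.
\]
Let Assumption \ref{a1} and \eqref{prop} hold. Suppose that the unknown functions of the model are $C^n$, and that $E[\bm Y(0)\mid Z=z]$, $E[\bar p\mid Z=z]$, and $E[\bar p\,\bm Y(0)\mid Z=z]$ are $C^n$ in $z$. Then the conclusion of Theorem \ref{t1} holds for Lebesgue almost every polynomial $\xi$ of degree at most $n$ with $\sup p<1$.
\end{theorem}

\begin{remark}
Theorem \ref{t1} does not assume that the model is correct. The true selection rule may depend on the post-treatment shocks, for example. For almost every propensity score, such a misspecification either leaves no structure that fits or leaves $\theta_\phi$ unaffected. This is a statement about the population. Detecting the misspecification may take a large sample.
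\end{remark}

\begin{remark}\label{r2}
The logarithm in \eqref{prop} is not essential. In the analytic case, Theorem \ref{t1} also holds when $\xi(z)$ is added to the log odds of $\bar p$, provided that $\sup\bar p<1$ and that $\phi$ and the listed rules are bounded by a constant depending only on $L$. See Lemma \ref{l2}(b).
\end{remark}

\subsection{Unknown link functions}

Binary outcomes with continuous loadings generally admit no $\eps$-bridges for small $\eps$. The counting argument still applies if treatment status and covariates shift only the location of the loadings. Suppose that $Y_{it}(0)=g_t(b_t'Z_i+F_t'\lambda_i,e_{it})$ and $\lambda_i=h_{D_i}(Z_i)+v_i$, with $(v_i,e_i)$ independent of $(D_i,Z_i)$. Then
\begin{equation}\label{link}
E[Y_{it}(0)\mid D_i,Z_i]=G_t\big(b_t'Z_i+F_t'h_{D_i}(Z_i)\big),\qquad t=-r,\ldots,0,
\end{equation}
for unknown links $G_t$. We take \eqref{link} as the model. We require that $G_t$ be analytic on $\R$ with $G_t'>0$, that $h_0,h_1:\cZ\to\R^r$ be continuous, and that $F_{-1},\ldots,F_{-r}$ be a basis of $\R^r$. Write $F_0=\sum_{t<0}f_tF_t$ and $c=b_0-\sum_{t<0}f_tb_t$.

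\begin{theorem}\label{t4}
Let $d\ge2$ and $c\neq0$. Let $h_0=\bar h+(\xi_1,\ldots,\xi_r)'$, where $\bar h$ is any $C^1$ function and the $\xi_j$ are independent copies of $\xi$ in the analytic case. Then, almost surely, $E[Y_{i0}(0)\mid D_i=1,Z_i=z]$ is identified in model \eqref{link} at every $z$ for which each treated index $b_t'z+F_t'h_1(z)$, $t\le0$, lies in the range of the corresponding control index. For $d=1$ the statement is false.
\end{theorem}

\section{Estimation}\label{s4}

We now estimate the ATT in a period $t\ge0$. Let $\cH$ be a class of rules and write $\rho_H=Y_t(0)-H(\bm Y_{pre},Z)$. We abbreviate $A_{\rho_H}$ to $A_H$, and similarly for $B_H$ and $M_H$.

\begin{assumption}\label{a4}
All potential outcomes lie in $[0,1]$. There is a known $C_0$ with $|y-H|\le C_0$ for all $y\in[0,1]$ and $H\in\cH$. The density of $Z$ is bounded above by $\bar f$. This density and $\bar p$ are bounded away from zero.
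\end{assumption}

The instruments are the indicators of the dyadic cubes $Q\subset\cZ$ with $|Q|\ge1/N$. There are at most $2N$ of them. Let $N_Q=\#\{i:Z_i\in Q\}$ and $N_1=\sum_iD_i$. In the first step, we collect in $\hat\cH$ all rules $H\in\cH$ such that
\begin{equation}\label{test}
\Big|\sum_{i:\,D_i=0,\ Z_i\in Q}\{Y_{it}-H(\bm Y_{i,pre},Z_i)\}\Big|\le2C_0\sqrt{N_Q\log N}\quad\text{for all these cubes }Q.
\end{equation}
In the second step, we apply the retained rules to the treated units. Define
\[
\hat\tau(H)=\frac1{N_1}\sum_{i:\,D_i=1}\{Y_{it}-H(\bm Y_{i,pre},Z_i)\},
\]
\[
\mathcal C=\Big\{\tau:\ |\tau-\hat\tau(H)|\le2C_0\sqrt{(\log N)/N_1}\ \text{ for some }H\in\hat\cH\Big\},
\]
with $\mathcal C=\R$ if $N_1=0$. Any point of $\mathcal C$ is an estimator. The construction inverts a multiscale test, in the spirit of \citet{AR} and \citet{DS}. It does not use $s$ or the entropy of $\cH$.

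\begin{theorem}\label{t5}
Let Assumptions \ref{a1} and \ref{a4} hold. If $\cH$ contains an exact bridge for the true kernel, then $P(\mathrm{ATT}\in\mathcal C)\ge1-6/N$ for every propensity score. Whether or not it does, the following hold under Assumption \ref{a2} for almost every propensity score, with the supremum of the empty set equal to zero.
\begin{enumerate}
\item[(a)] In the H\"older case, if $\log\cN(\eps,\cH)=O(\eps^{-\gamma})$ with $0<\gamma<d/s$, then
\[
\sup_{\tau\in\mathcal C}|\tau-\mathrm{ATT}|=O_p(N^{-\kappa}\log^2N),\qquad
\kappa=\frac{d-s\gamma}{\max\{2s+d,\ d(2+\gamma)\}}.
\]
\item[(b)] Suppose that $\log\cN(\eps,\cH)=O((\log1/\eps)^{k+1})$ for some $k\ge0$, with $k<d$ in the analytic case. Suppose also that the functions $A_H,B_H$, $H\in\cH$, have uniformly bounded holomorphic extensions to a common complex neighborhood of $\cZ$. Then, for every $\eta>0$,
\[
\sup_{\tau\in\mathcal C}|\tau-\mathrm{ATT}|+\sup_{H\in\hat\cH}\sup_z\big|E[\rho_H\mid D=1,Z=z]\big|=O_p(N^{-1/2+\eta}).
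\]
\end{enumerate}
\end{theorem}

\noindent The analyticity in part (b) holds if the rules, $\bar p$, and the density of $(\bm Y(0),\lambda)$ given $Z=z$ with respect to a fixed probability measure all have such extensions in $z$. The second term in part (b) is relevant for a single treated unit, the case emphasized by \citet{FI}. For a new treated unit, any retained rule predicts the untreated outcome with bias $O_p(N^{-1/2+\eta})$, uniformly in its covariates.

The factor $d-s\gamma$ in part (a) is unavoidable.

\begin{theorem}\label{t6}
Consider the H\"older case with $0<\gamma<d/s$, and the population of Theorem \ref{t2}. There is a correctly specified model whose kernels have exact bridges in a class satisfying the conditions of Theorem \ref{t5}(a), and for which the following holds for almost every propensity score. If a sequence of confidence sets for the ATT has coverage at least $3/4$ under every structure in the model, then its diameter is not $O_p(N^{-\kappa'})$ for any $\kappa'>(d-s\gamma)/(2d)$.
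\end{theorem}

\begin{remark}
The exponents in Theorems \ref{t5}(a) and \ref{t6} both vanish linearly at the threshold, but they are not equal. We do not determine the optimal exponent. The constants in the rates depend on $\xi$, so the rates are not uniform over propensity scores, although the coverage is.
\end{remark}

\section{Conclusion}\label{s5}

Included covariates can identify treatment effects in short panels far beyond the linear factor model. For almost every propensity score, it is enough that the model of the untreated outcomes be less complex than selection into treatment, as measured by the order condition. The same comparison makes harmful misspecification refutable and controls the rate of estimation.

The approach requires continuous covariates, and its conclusions are generic. The confidence set of Section \ref{s4} protects against exceptional propensity scores, because its coverage does not depend on identification. Computing that set efficiently for large nonlinear classes and finding the exact rate remain open.

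\appendix

\section{Proofs of the main results}

The proofs use the lemmas in Appendices \ref{sB} and \ref{sC}. Unnumbered constants $c,C>0$ may change from line to line. Nets are always chosen inside the set they cover, which at most halves the radius in an entropy bound.

We use two bounds of \citet{KT} for functions on a compact $k$-dimensional cube. A ball of $C^\beta$ has $\log\cN(\eps)=O(\eps^{-k/\beta})$. The functions that extend holomorphically to distance $1/L$ with modulus at most $L$ have $\log\cN(\eps)=O((\log1/\eps)^{k+1})$. We say that a function has \emph{size} at most $L$ if it lies in the $C^\beta$ ball of radius $L$ or in this analytic class, as appropriate.

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $L$. For each small $\eps$ take a list of $e^{J(\eps,\cK_L)}$ rules as in the definition of $J$. Delete the rules with $E|H|=\infty$; this condition does not involve $\xi$. Let $\cR_\eps$ consist of the residuals $\phi-H$ of the remaining rules. Take $\xi$ outside the null sets of Lemma \ref{l2}(a) for all $L$.

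Consider a structure that fits and has its kernel in $\cK_L$, and denote its expectations by $\tilde E$. Let $H_n$ be a listed $2^{-n}$-bridge for its kernel. The law of $(\bm Y_{pre},Z)$ is reproduced, so $E|H_n|=\tilde E|H_n|<\infty$ and $\rho_n=\phi-H_n\in\cR_{2^{-n}}$. By the bridge property,
\[
|\tilde E[(1-D)\rho_n\mid Z]|\le2^{-n},\qquad|\tilde E[D\rho_n\mid Z]|\le2^{-n}.
\]
The first expectation involves only observed variables, so $|M_{\rho_n}|\le2^{-n}$ almost everywhere. Lemma \ref{l2} gives $E[D\rho_n\mid Z]\to0$ in measure. Since $DH_n$ is also observed,
\[
E[D\phi\mid Z]-\tilde E[D\phi\mid Z]=E[D\rho_n\mid Z]-\tilde E[D\rho_n\mid Z].
\]
The right side tends to zero in measure, so the left side is zero. Divide by $P(D=1\mid Z)>0$, which the structure reproduces. Remark \ref{r2} follows in the same way from Lemma \ref{l2}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
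For Examples \ref{e1} and \ref{e2}, condition (b) implies (c) with a large $\beta$. Under (a) or (c), finitely many functions of size at most $L$, together with finitely many bounded real parameters, form a set with entropy $o(I(\eps))$.

\emph{Example \ref{e1}.} An exact bridge is
\begin{equation}\label{bridge1}
H(y_{pre},z)=a_t+F_t'(\bm F\bm F')^{-1}\bm F(y_{pre}-a_{pre}),
\end{equation}
where all functions are evaluated at their arguments for $Z=z$. Fix $r$. Restrict the sizes, the conditional first absolute moments, and the operator norm of $(\bm F\bm F')^{-1}$ to be at most $L$. The model is a countable union of such sets. On each, the coefficients of the affine function \eqref{bridge1} are Lipschitz in $(a,F,b)$ for the supremum norm. The bridges attached to a $c\eps$-net of the parameters therefore contain an $\eps$-bridge for every kernel in the set. So Assumption \ref{a3} holds.

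\emph{Example \ref{e2}.} Let $\psi(z,y)$ be the vector of transformed outcomes. Consider the real and imaginary parts of
\[
\rho(y,z)=\exp\{\mathrm iu'\psi(z,y)\}-\chi\exp\{\mathrm iv'\psi_{pre}(z,y_{pre})\},
\]
where $u,v$ are real vectors, $\chi\in\mathbb C$, and all parameters and sizes are at most $L$. Let $\cR_\eps$ be an $\eps$-net of this class. Apply Lemma \ref{l2} to net points converging to $\rho$, for every $L$. For almost every $\xi$, each such $\rho$ with $M_\rho=0$ almost everywhere then has $E[D\rho\mid Z]=0$.

Now take the $\psi$, factors, and errors of a structure that fits. By the rank condition there is a linear map $u\mapsto v$ with $\sum_tu_tF_t=\sum_{t<0}v_tF_t$. For $u$ near zero put $\chi=\tilde Ee^{\mathrm iu'e}/\tilde Ee^{\mathrm iv'e_{pre}}$. Then $\rho$ has mean zero under the kernel of the structure. Hence $M_\rho=0$ and $E[D\rho\mid Z]=0=\tilde E[D\rho\mid Z]$. The second term of $\rho$ is observed, so the true and the structural conditional characteristic functions of $\psi(Z,\bm Y(0))$ given $D=1$ and $Z$ agree at $u$. For almost every $z$ this holds for all rational $u$ near zero. The vector is bounded, so the two conditional laws coincide. Finally, $\psi(z,\cdot)$ is continuous and injective.

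\emph{Example \ref{e3}.} Fix $r$, $m$, an integer $q$, and a bound $L$ on the sizes. Take a $c\eps^{q+1}$-net of the maps $(z,\lambda,U)\mapsto\bm Y(0)$ in this submodel. For each net point choose an $(\eps/2)$-bridge that is $(\eps/2)^{-q}$-Lipschitz. For small $c$, it is an $\eps$-bridge for every map within $c\eps^{q+1}$ of that point. Under (a), $J(\eps)=O((\log1/\eps)^{k+1})$. Under (b), measure size in $C^\beta$ with $\beta\ge1$ and $(q+1)k/\beta<d/s$, so that $J(\eps)=O(\eps^{-(q+1)k/\beta})$. In both cases Assumption \ref{a3} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $Z$ be uniform, let $\lambda\in\{0,1\}$ be a fair coin independent of $Z$, and let $\bar p=(1+\lambda)/8$ and $Y_0(1)=0$. Put $w(1\mid\lambda)=1-w(0\mid\lambda)=1/4+\lambda/2$. For $\vartheta\in[0,1/4]$ and $a:\cZ\to[0,1/4]$, define a kernel on $\{0,1\}^2$ by
\begin{equation}\label{counter}
K_{\vartheta,a}(y_{-1},y_0\mid\lambda,z)=\tfrac12w(y_{-1}\mid\lambda)+\tfrac12(2y_0-1)\{\vartheta\lambda-a(z)\}.
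\end{equation}
The entries are nonnegative and sum to one. The conditional mean of $Y_0(0)$ is $1/2+\vartheta\lambda-a(z)$. Hence $H=1/2+\vartheta(2y_{-1}-1/2)-a(z)$ is an exact bridge.

Let the true kernel be $K_{0,0}$. Then $E[\lambda\mid D=1,Z]=2/3$ and
\[
h(z)\equiv E[\lambda\mid D=0,Z=z]=\frac{8-2e^{\xi(z)}}{16-3e^{\xi(z)}}\in(0,\tfrac12).
\]
Combine the kernel $K_{1/4,\,h/4}$ with the true law of $(\lambda,D,Z)$. The second term in \eqref{counter} averages to zero over the controls at each $z$, and it does not affect the law of $Y_{-1}$. So this structure fits. Its counterfactual mean exceeds the true one by $(2/3-h(z))/4\ge1/24$.

For (a), let $a$ range over $C^{d/\gamma}$. For (b), let it range over the analytic functions. In each case $h$ is almost surely in that class. Let $\cK_L$ consist of the kernels for which $a$ has size at most $L$. The bounds on $J$ follow from the formula for $H$.
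\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $\rho$ be the residual of the bridge \eqref{bridge1} of a structure that fits. The functions $A_\rho$ and $B_\rho$ are $C^n$, and $A_\rho=e^\xi B_\rho$ by \eqref{key}. If $B_\rho\equiv0$, then $E[D\rho\mid Z]=0$ and the structure yields the true target.

Otherwise $B_\rho(z_0)\neq0$ at a rational interior point $z_0$. Then $\xi$ equals the Taylor polynomial of degree $n$ of $\log(A_\rho/B_\rho)$ at $z_0$. Fix $z_0$ and $r\le T_0$. This polynomial is determined by the index vectors of the $T_0+1$ periods in \eqref{bridge1} and by the derivatives of orders $0,\ldots,n$ of their $r+1$ functions at the corresponding index values. It is a smooth function of these numbers on the open set where $\bm F(z_0)$ has rank $r$ and $A_\rho(z_0)B_\rho(z_0)>0$. There are $(T_0+1)\{(r+1)(n+1)+d\}<\binom{n+d}d$ such numbers, so the image is a null set of polynomials. Take the union over $z_0$ and $r$.
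\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $u_t(z)=b_t'z+F_t'h_0(z)$. Mark with tildes another parameter value that reproduces the observed regression functions. The function $\varphi_t=\tilde G_t^{-1}\circ G_t$ is analytic on an open interval containing $u_t(\cZ)$. Eliminating $\tilde h_0$ gives $\Phi(z,h_0(z))=0$ on $\cZ$, where
\[
\Phi(z,x)=\varphi_0(b_0'z+F_0'x)-\sum_{t<0}\tilde f_t\varphi_t(b_t'z+F_t'x)-\tilde c'z .
\]

We claim that, almost surely, $\partial_x\Phi(z,h_0(z))=0$ for all $z$ and all such parameter values. Suppose that $\partial\Phi/\partial x_j\ne0$ at a point of the graph of $h_0$. Then there are nondegenerate closed rational boxes $S\subset\cZ$ and $V\subset\R^r$ and an integer $q$ such that $h_0(S)\subset V$ and
\begin{enumerate}
\item[(i)] $|\partial\Phi/\partial x_j|\ge1/q$ on $S\times V$;
\item[(ii)] $|\tilde f|,|\tilde c|\le q$, and each $\varphi_t$ has size at most $q$ on $\{b_t'z+F_t'x:(z,x)\in S\times V\}$.
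\end{enumerate}
For fixed $(S,V,q,j)$, the functions $\Phi$ satisfying (i) and (ii) form a nonrandom class with entropy $O((\log1/\eps)^2)$. If one of them vanishes on the graph over $S$, then a member of an $\eps$-net is at most $\eps$ in modulus there. Given $(\xi_l)_{l\ne j}$, property (i) then confines $\xi_j(z)$ to a set of length at most $2q\eps$ for each $z\in S$. By Lemma \ref{l1}, the probability is at most $\exp\{C(\log1/\eps)^2-c|S|I(2q\eps)\}$, where this $c$ is the constant of the lemma. This tends to zero because $d\ge2$. There are countably many $(S,V,q,j)$, so the claim follows.

The pre-treatment factors form a basis, so the claim gives $\tilde f_t\varphi_t'(u_t(z))=f_t\varphi_0'(u_0(z))$ for $t<0$. Differentiating $\Phi(z,h_0(z))=0$ now gives $\varphi_0'(u_0(z))\,c=\tilde c$. Since $c\neq0$, the function $\varphi_0'(u_0(z))$ is a constant $\alpha$, and $\tilde c=\alpha c$. On the intervals $u_t(\cZ)$ we obtain
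\[
\varphi_0(u)=\alpha u+\alpha_0,\qquad\tilde f_t\varphi_t(u)=\alpha f_tu+\alpha_t\quad(t<0).
\]
The identity $\Phi(z,h_0(z))=0$ forces $\alpha_0=\sum_{t<0}\alpha_t$. Let $u_t^1\in u_t(\cZ)$ be the true treated indices at $z$. The treated index in period $0$ under the other parameter value is
\[
\sum_{t<0}\tilde f_t\varphi_t(u_t^1)+\tilde c'z=\alpha u_0^1+\alpha_0=\varphi_0(u_0^1).
\]
Its counterfactual mean is therefore $\tilde G_0(\varphi_0(u_0^1))=G_0(u_0^1)$.

For $d=1$, take $r=1$, identity links, $F_{-1}=F_0=1$, $b_{-1}=0$, $b_0=1$, $h_0(z)=z+\xi(z)$, and $h_1(z)=h_0(z^2)$. The event $\|\xi'\|<1$ has positive probability, and on it the range condition holds at every $z$. The same observed regressions arise from $\tilde F_t=1$, $\tilde b_t=0$, $\tilde h_0(z)=z$, $\tilde h_1(z)=z^2$, $\tilde G_{-1}(u)=u+\xi(u)$, and $\tilde G_0(u)=2u+\xi(u)$. The two counterfactual means differ by $z-z^2$.
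\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $H^*\in\cH$ be an exact bridge. Given the covariates, the variables $(1-D_i)\rho_{H^*}$ are independent, centered, and bounded by $C_0$. By Hoeffding's inequality, $H^*$ violates \eqref{test} on a given cube with probability at most $2N^{-2}$. So $P(H^*\notin\hat\cH)\le4/N$. Given the treatment indicators, $\hat\tau(H^*)$ is an average of independent terms bounded by $C_0$ with mean ATT. Hoeffding's inequality bounds the remaining error probability by $2N^{-2}$. This proves coverage.

For the rates, fix $\xi$ and let $E_N$ denote the sample mean. We have
\begin{equation}\label{decomp}
E[Y_t-H\mid D=1]-\mathrm{ATT}=\frac{E[\rho_H]-E[(1-D)\rho_H]}{P(D=1)}.
\end{equation}

\emph{Part (a).} Hoeffding's inequality on an $N^{-1/(2+\gamma)}$-net shows that $(E_N-E)[D(Y_t-H)]$ and $(E_N-E)[(1-D)\rho_H]$ are $O_p(N^{-1/(2+\gamma)})$, uniformly in $H$. Also $\kappa\le1/(2+\gamma)$. By \eqref{decomp} and by \eqref{test} with $Q=\cZ$, it suffices to bound $E[\rho_H]$ on $\hat\cH$.

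We use the notation of Lemma \ref{l3}. Let $\tilde N=N/\log N$ and $n=2^l$. Let $\eps_l$ be the smallest integer power of $2$ that is at least $C_1(n^d/\tilde N)^{1/2}$, where $C_1$ is a large constant. Put $\delta_l=C_\xi\eps_ln^s$. Call a cube of level $l$ \emph{large} for $H$ if $|a_Q(H)|\ge\delta_l$. Let $l_1$ be the first level with $\delta_l>C_0\bar f$. No cube of that level is large, and $n_1=2^{l_1}\asymp\tilde N^{1/(2s+d)}$. For large $N$ and $l\le l_1$, all cubes of level $l$ appear in \eqref{test}, and $\eps_l\le N^{-c}$.

We first show that, with probability tending to one,
\begin{equation}\label{few}
\#\{Q\text{ of level }l:|m_Q(H)|>\eps_l\}<\nu_l\equiv\lceil\eps_l^{-\gamma}\rceil\quad\text{for all }H\in\hat\cH,\ 1\le l\le l_1 .
\end{equation}
By Chernoff's bound we may assume $N_Q\le2\bar fNn^{-d}$ for all these cubes. For large $C_1$, \eqref{test} then gives $n^d|E_N[(1-D)\rho_H1_Q]|\le\eps_l/4$. If \eqref{few} fails, let $g=\sum_Q\operatorname{sign}(m_Q(H))1_Q$, summed over $\nu_l$ offending cubes. Then
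\[
(E-E_N)[(1-D)\rho_Hg(Z)]\ge\tfrac34\eps_l\nu_ln^{-d}.
\]
The nearest member of an $\eps_l/(12\bar f)$-net of $\cH$ satisfies the same inequality with $1/2$ in place of $3/4$. For a fixed net point and a fixed $g$, the summands are bounded by $C_0$ and have variance at most $C_0^2\bar f\nu_ln^{-d}$. By Bernstein's inequality, the probability is at most
\[
\exp(-cN\eps_l^2\nu_ln^{-d})\le\exp(-cC_1^2\nu_l\log N).
\]
There are at most $e^{C\nu_l}$ net points, $(2N)^{\nu_l}$ functions $g$, and $O(\log N)$ levels. For large $C_1$, a union bound proves \eqref{few}.

By \eqref{few} and Lemma \ref{l3}, each $H\in\hat\cH$ has at most $C\eps_l^{-\gamma}$ large cubes at each level $1\le l\le l_1$. Start from the cubes of level $1$ and keep subdividing the large ones. This ends in a partition of $\cZ$ into cubes that are not large and have level at most $l_1$. A cube of level $l\ge2$ in the partition has a large parent, so the partition has at most $C\eps_l^{-\gamma}$ cubes of level $l$. Hence
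\[
|E[\rho_H]|\le C\sum_{l=1}^{l_1}\eps_l2^{ls}\min\{1,\ \eps_l^{-\gamma}2^{-ld}\}.
\]
Up to constants, the summand increases in $n$ until $n_0=\tilde N^{\gamma/\{d(2+\gamma)\}}$ and is a power of $n$ between $n_0$ and $n_1$. Here $n_0=o(n_1)$ because $s\gamma<d$. Its orders at $n_0$ and $n_1$ are $\tilde N^{-(d-s\gamma)/\{d(2+\gamma)\}}$ and $\tilde N^{-(d-s\gamma)/(2s+d)}$. The sum is therefore $O(\tilde N^{-\kappa}\log N)=O(N^{-\kappa}\log^2N)$.

\emph{Part (b).} Apply Hoeffding's inequality on a $(1/N)$-net, with a union bound over the cubes in \eqref{test}. This bounds $(E_N-E)[(1-D)\rho_H1_Q]$ and $(E_N-E)[D(Y_t-H)]$ uniformly by $O_p(N^{-1/2}(\log N)^{(k+1)/2})$. Cubes with $|Q|<1/N$ have $|E[(1-D)\rho_H1_Q]|\le C_0\bar f/N$. So the quantity $\Delta(H)$ of Lemma \ref{l4} is $O_p(N^{-1/2}(\log N)^{(k+1)/2})$, uniformly on $\hat\cH$. Since
\[
E[\rho_H\mid D=1,Z=z]=\frac{A_H(z)-M_H(z)}{P(D=1\mid Z=z)}
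\]
and the denominator is bounded below, the result follows from Lemma \ref{l4} and \eqref{decomp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Use the kernels \eqref{counter} with $a$ in the unit ball of $C^{d/\gamma}$. Their bridges are bounded and have entropy $O(\eps^{-\gamma})$. Choose $0<\beta<s$ with $(d-\beta\gamma)/(2d)<\kappa'$. The function $h$ is periodic and in $C^\beta$, and $\beta<d/\gamma$. By the inequalities of Jackson and Bernstein there are trigonometric polynomials $h_n$ with $\|h-h_n\|\le Cn^{-\beta}$ and with $C^{d/\gamma}$ norm at most $Cn^{d/\gamma-\beta}$.

Put $\vartheta=cn^{\beta-d/\gamma}$ with $c$ small. For large $n$, the kernel $K_{\vartheta,\vartheta h_n}$ is in the model. Combine it with the true law of $(\lambda,D,Z)$. The ATT then changes by at least $\vartheta/7$. The observed law changes only in the four conditional outcome probabilities of the controls. These are at least $1/8$ under the truth and change by at most $\vartheta\|h-h_n\|\le Cn^{-d/\gamma}$.

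Take $n^{2d/\gamma}\asymp N\log N$. The $\chi^2$ divergence per observation is $o(1/N)$, so the total variation distance between the two sample laws tends to zero. Under the truth, the confidence set thus contains both values of the ATT with probability at least $1/2-o(1)$. Finally, $\vartheta\asymp(N\log N)^{-(d-\beta\gamma)/(2d)}$, so $N^{\kappa'}\vartheta\to\infty$.
\end{proof}

\section{Preliminary Lemmas}\label{sB}

We use the following elementary bound repeatedly. For real $A\ne0$ and $B$,
\begin{equation}\label{pin}
\big|\{x\in\R:|A-e^xB|\le\eps\}\big|\le\log\frac{|A|+\eps}{|A|-\eps}\le\frac{4\eps}{|A|}\qquad\text{if }\eps\le|A|/2 .
\end{equation}
When computing $\Pi$-probabilities, we define $M_\rho$ by the right side of \eqref{key} for all paths $\xi$.

\begin{lemma}\label{l1}
There are $c,\eps_0>0$, depending only on the law of $\xi$, with the following property. Let $S\subset\cZ$ and $W\subset S\times\R$ be measurable, and let every section $W_z$ have length at most $\eps\le\eps_0$. Then
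\[
\Pi\{\xi(z)\in W_z\text{ for almost every }z\in S\}\le\exp\{-c|S|I(\eps)\}.
\]
\end{lemma}

\begin{proof}
For $u\in[0,1/n)^d$ consider the grid $\Gamma_u=u+n^{-1}\{0,\ldots,n-1\}^d$. By Fubini's theorem, for almost every $u$ the event in the lemma implies, up to a $\Pi$-null set, that $\xi(z)\in W_z$ for all $z\in\Gamma_u\cap S$. The average of $\#(\Gamma_u\cap S)$ over $u$ is $n^d|S|$. So we can fix such a $u$ with $\nu=\#(\Gamma_u\cap S)\ge n^d|S|$.

For real numbers $(x_z)_{z\in\Gamma_u}$,
\[
\operatorname{Var}\Big(\sum_zx_z\xi(z)\Big)=\sum_j\sigma_j^2\Big|\sum_zx_ze^{2\pi\mathrm ij'z}\Big|^2\ge v_n^2\sum_zx_z^2,
\]
where $v_n=\sigma n^{-s}$ in the H\"older case and $v_n=\sigma e^{-sn}$ in the analytic case. The inequality follows by keeping only $j\in\{0,\ldots,n-1\}^d$ and using the discrete Parseval identity. Hence $(\xi(z))_{z\in\Gamma_u\cap S}$ has a density bounded by $v_n^{-\nu}$. If $\eps\le v_n$, the probability is at most $(\eps/v_n)^{n^d|S|}$. Take $n=\lfloor(\sigma/e\eps)^{1/s}\rfloor$ in the H\"older case and $n=\lfloor(2s)^{-1}\log(1/\eps)\rfloor$ in the analytic case.
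\end{proof}

\begin{lemma}\label{l2}
Let Assumption \ref{a1} hold. Let $\cR_\eps$ be finite sets of integrable functions $\rho(\bm Y(0),Z)$ that do not depend on $\xi$ and satisfy $\log\#\cR_\eps\le o(I(\eps))$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{a2}, the following holds for almost every propensity score. If $\rho_n\in\cR_{2^{-n}}$ and $|M_{\rho_n}|\le2^{-n}$ almost everywhere for all large $n$, then $E[D\rho_n\mid Z]\to0$ in measure.
\item[(b)] In the analytic case, the same holds when $p/(1-p)=e^{\xi}\,\bar p/(1-\bar p)$, provided that $\sup\bar p<1$ and the functions in $\bigcup_\eps\cR_\eps$ are uniformly bounded. Here $M_\rho=E[(1-D)\rho\mid Z]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix an integer $q$. Call $\rho$ $q$-large if $S=\{z:|A_\rho(z)|\ge1/q\}$ has $|S|\ge1/q$. This property does not depend on $\xi$. For such a $\rho$ and small $\eps$, \eqref{key}, \eqref{pin}, and Lemma \ref{l1} give
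\[
\Pi\{|M_\rho|\le\eps\text{ almost everywhere}\}\le\exp\{-cI(4q\eps)/q\}\le\exp\{-c_qI(\eps)\}.
\]
The sum of these bounds over $\rho\in\cR_\eps$ and $\eps=2^{-n}$, $n$ large, is finite. By the Borel--Cantelli lemma, almost surely, for every $q$ and all large $n$, no $q$-large $\rho\in\cR_{2^{-n}}$ has $|M_\rho|\le2^{-n}$ almost everywhere. Hence $A_{\rho_n}\to0$ in measure. The same is then true of $E[D\rho_n\mid Z]=A_{\rho_n}-M_{\rho_n}$.

(b) Let $\omega=\bar p/(1-\bar p)\le\bar\omega$ and $f_z(w)=E[\rho/(1+\omega w)\mid Z=z]$. Then $M_\rho(z)=f_z(e^{\xi(z)})$ and $f_z(0)=A_\rho(z)$. The functions $f_z$ are holomorphic and uniformly bounded on $\operatorname{Re}w>-1/(2\bar\omega)$. Holomorphic functions with this bound and with $|f(0)|\ge1/q$ form a compact family that does not contain zero. By Hurwitz's theorem and compactness, there are $c>0$ and $m_0\ge1$ such that each member satisfies $|f(w)|\ge c\prod_{j\le m}|w-w_j|$ on $[e^{-q},e^q]$, for some $m\le m_0$ and some complex $w_j$. So for $z\in S$ and small $\eps$, the set $\{|x|\le q:|f_z(e^x)|\le\eps\}$ has length at most $C\eps^{1/m_0}$. In the analytic case $I(C\eps^{1/m_0})\ge c_qI(\eps)$. The argument of part (a) therefore applies on the event $\|\xi\|\le q$, and each path lies in this event for all large $q$.
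\end{proof}

A dyadic cube of level $l$ has side $1/n$ with $n=2^l$. For such a cube put
\[
a_Q(H)=n^dE[\rho_H1_Q(Z)],\qquad m_Q(H)=n^dE[(1-D)\rho_H1_Q(Z)].
\]

\begin{lemma}\label{l3}
Under the conditions of Theorem \ref{t5}(a), for almost every propensity score there is a constant $C_\xi$ with the following property. For all $H\in\cH$, $l\ge1$, and $\eps=2^{-j}$ with $j\ge0$, the cubes of level $l$ satisfy
\[
\#\{Q:|a_Q(H)|\ge C_\xi\eps n^s\}\le C_\xi(\eps^{-\gamma}+l)+2\,\#\{Q:|m_Q(H)|>\eps\}.
\]
\end{lemma}

\begin{proof}
Split the cubes of level $l$ into $2^d$ classes according to the parities of their coordinates, and fix a class $\cQ$. By rescaling one smooth bump, choose periodic functions $\psi_Q$, $Q\in\cQ$, with disjoint supports and with $\psi_Q=1$ on $Q$. For integer $m\ge0$, the Sobolev norm of order $m$ of $\sum_Qx_Q\psi_Q$ is at most $Cn^{m-d/2}|x|_2$. By interpolation this holds for real $m\ge0$.

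The Cameron--Martin norm of $\xi$ is equivalent to the Sobolev norm of order $s+d/2$. So the Gram matrix $\Sigma$ of the $\psi_Q$ in that norm has eigenvalues at most $Cn^{2s}$. The Gaussian decomposition along their span is
\[
\xi=\sum_{Q\in\cQ}\zeta_Q\psi_Q+\xi^\perp,\qquad\zeta\sim N(0,\Sigma^{-1})\text{ independent of }\xi^\perp .
\]
Any $\nu$ coordinates of $\zeta$ have a joint density bounded by $(C_2n^s)^\nu$. By \eqref{key}, $m_Q(H)=a_Q(H)-e^{\zeta_Q}\beta_Q(H)$, where $\beta_Q(H)$ depends on $\xi$ only through $\xi^\perp$.

Fix $H'$ in an $\eps$-net of $\cH$ of size at most $\exp(C_3\eps^{-\gamma})$, and put $\eps'=(1+\bar f)\eps$. Let $\cQ'$ be the nonrandom set of $Q\in\cQ$ with $|a_Q(H')|\ge C_4\eps'n^s$, and let $\nu=\#\cQ'$. Choose $C_4\ge2$ with $4C_2/C_4\le(2e)^{-2}$. Given $\xi^\perp$, the inequality $|m_Q(H')|\le\eps'$ for $Q\in\cQ'$ confines $\zeta_Q$ to a set of length at most $4/(C_4n^s)$, by \eqref{pin}. The probability that it holds for at least half of the cubes in $\cQ'$ is therefore at most $2^\nu(2e)^{-\nu}=e^{-\nu}$.

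Sum this bound over all $l$, $j$, classes, and net points for which $\nu\ge C_3\eps^{-\gamma}+l+j+R$. The total is $O(e^{-R})$. So almost surely there is a finite $R$ such that, in all cases,
\[
\nu\le C_3\eps^{-\gamma}+l+j+R+2\,\#\{Q\in\cQ:|m_Q(H')|>\eps'\}.
\]
Now sum over the classes and use $j\le C\eps^{-\gamma}$. Replacing $H$ by its nearest net point changes $a_Q$ and $m_Q$ by at most $\bar f\eps$, which gives the lemma.
\end{proof}

\begin{lemma}\label{l4}
Let $\Delta(H)=\sup_Q|E[(1-D)\rho_H1_Q(Z)]|$, where $Q$ ranges over all dyadic cubes. Under the conditions of Theorem \ref{t5}(b), for almost every propensity score and every $\eta\in(0,1)$ there is a constant $C$ such that
\[
\|A_H\|+\|M_H\|\le C\Delta(H)^{1-\eta}\qquad\text{for all }H\in\cH .
\]
\end{lemma}

\begin{proof}
Fix a rational $\eta\in(0,1/3)$. Let $\delta=2^{-j}$ with $j$ large, and let $\eps=\delta^{1+2\eta}$. Take an $\eps$-net of the nonrandom set $\{H:\|A_H\|\ge\delta\}$. If a member of this set has $\|M_H\|\le\eps$, then some net point $H'$ has $\|M_{H'}\|\le2\eps$. By Lemma \ref{l5}(a), $|A_{H'}|\ge\delta^{1+\eta}$ on a set of measure at least $c_\eta$. By \eqref{pin} and Lemma \ref{l1}, the probability that such a net point exists is at most
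\[
\exp\{Cj^{k+1}-c\,c_\eta I(8\cdot2^{-j\eta})\}.
\]
This is summable in $j$ in the H\"older case, and also in the analytic case because $k<d$. So almost surely, for all large $j$, the inequality $\|A_H\|\ge2^{-j}$ implies $\|M_H\|>2^{-j(1+2\eta)}$. Both norms are bounded. Writing $\mu=\|M_H\|$, we obtain $\|A_H\|\le C\mu^{1-2\eta}$ for all $H$.

Since $B_H=e^{-\xi}(A_H-M_H)$, we also have $\|B_H\|\le C\mu^{1-2\eta}$. By Lemma \ref{l5}(b), the gradients of $A_H$ and $B_H$ are bounded by $C\mu^{1-3\eta}$. The path $\xi$ is H\"older continuous with some exponent $\alpha\in(0,1]$ that depends only on its law. Therefore
\[
|M_H(z)-M_H(\tilde z)|\le C\mu^{1-3\eta}|z-\tilde z|^\alpha .
\]
If $\mu>0$, then $M_H$ has constant sign and modulus at least $\mu/2$ on a dyadic cube of side at least $c\mu^{3\eta/\alpha}$. The density of $Z$ is bounded below, so $\Delta(H)\ge c\mu^{1+3\eta d/\alpha}$. We conclude that $\|A_H\|+\|M_H\|\le C\Delta(H)^{(1-2\eta)/(1+3\eta d/\alpha)}$. The exponent tends to one as $\eta\to0$.
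\end{proof}

\section{Auxiliary Lemma}\label{sC}

We use the following inequality of \citet{BG}. If $P$ is a real polynomial of total degree at most $n$ and $W\subset\cZ$ has positive measure, then
\begin{equation}\label{bg}
\sup_{\cZ}|P|\le\mathrm T_n\Big(\frac{1+x}{1-x}\Big)\sup_W|P|\le\Big(\frac{1+\sqrt x}{1-\sqrt x}\Big)^n\sup_W|P|,\qquad x=(1-|W|)^{1/d},
\end{equation}
where $\mathrm T_n$ is the Chebyshev polynomial.

\begin{lemma}\label{l5}
Let $\mathcal F$ be a family of real functions on $\cZ$ with uniformly bounded holomorphic extensions to a common complex neighborhood. For every $\eta\in(0,1)$ there are $c_\eta,C_\eta,\delta_0>0$ such that, for all $f\in\mathcal F$:
\begin{enumerate}
\item[(a)] if $0<\delta\le\delta_0$ and $\|f\|\ge\delta$, then $|\{z:|f(z)|\ge\delta^{1+\eta}\}|\ge c_\eta$;
\item[(b)] $\|\nabla f\|\le C_\eta\|f\|^{1-\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
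(a) The Chebyshev coefficients of $f$ decay geometrically, uniformly over $\mathcal F$. So there is a polynomial $P$ of degree $n\le C_5\log(1/\delta)$ with $\|f-P\|\le\delta^2$. Let $W=\{|f|<\delta^{1+\eta}\}$. We may assume $|W|>0$. Then $\|P\|\ge\delta/2$ and $\sup_W|P|\le2\delta^{1+\eta}$. By \eqref{bg},
\[
\eta\log(1/\delta)-\log4\le C_5\log(1/\delta)\,\log\frac{1+\sqrt x}{1-\sqrt x}.
\]
For small $\delta$, this bounds $x$, and hence $1-|W|=x^d$, below by a positive constant.

(b) Cauchy's estimates bound the $C^m$ norms uniformly over $\mathcal F$. Apply the interpolation inequality $\|\nabla f\|\le C_m\|f\|^{1-1/m}\|f\|_{C^m}^{1/m}$ on the cube, with $m\ge1/\eta$.
\end{proof}

\end{document}
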